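# The Critical Dimension of Approximate Inference via Bayesian Optimisation

Claude

*Autonomous unpublished manuscript*

## Abstract

KL-UCB (Oliveira, Ott and Ramos, 2021) approximates a posterior by the prior times the exponential of an upper confidence bound on the log-likelihood. Its sub-linear regret bounds need a compact parameter space, yet it is run with Gaussian priors on $\mathbb R^d$. We ask whether the prior can confine the algorithm. For a Gaussian prior and a squared-exponential kernel, the answer changes at dimension four. For $d\le3$, the cumulative Kullback-Leibler regret is polylogarithmic. For $d\ge5$, it has exact order $T^{1+2/d}\log T$, and every bounded set is evaluated only finitely often. Both convergence and divergence occur at $d=4$. For prior tails $\exp(-\|\theta\|^a)$ and Matérn smoothness $\nu$, we find the order of the regret, up to constants, whenever $d\ne2a$. There are three phases, and the algorithm has no regret exactly when $d<2\min\{a,\nu\}$. The results hold almost surely, for every log-likelihood allowed by the model.

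## 1 INTRODUCTION

When a likelihood is costly to compute, inference can be run on a Gaussian process (GP) surrogate, which also decides where to evaluate next. KL-UCB (Oliveira et al., 2021) does this by drawing its evaluation points from an optimistic surrogate posterior. Its cumulative Kullback-Leibler (KL) regret after $T$ iterations is $O(\gamma_T\sqrt T)$, where $\gamma_T$ is the maximum information gain over the parameter space.

Unlike optimisation problems, inference problems rarely come with a bounding box. It is left to the prior to keep the search in a sensible region, and the experiments of Oliveira et al. use Gaussian priors on $\mathbb R^d$. There $\gamma_T$ is linear in $T$, so the regret bound becomes $O(T^{3/2})$. This might look like a technicality, since Gaussian tails are light. However, the confidence width depends on the information actually collected. Distant evaluations increase the width, and a larger width draws evaluations further out.

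In this paper, we determine when the prior overcomes this feedback. We find three phases. In the first, the evaluation points settle on the posterior. In the second, they return to every region infinitely often, but with vanishing frequency. In the third, they leave for good, and the GP never learns the likelihood at any point. We also show that a clipped version of the algorithm has no regret under any prior.

## 2 RELATED WORK

GP surrogates for inference include those of Gutmann and Corander (2016) and Acerbi (2018). The KL-UCB objective also appears in KL-regularised bandits. Zhao et al. (2025) showed that optimism makes the instant regret quadratic in the exploration bonus, and we use their observation in Lemma 4. Their bonus is capped by a constant, which excludes the feedback studied here. Ji et al. (2026) give nearly matching bounds for finitely many arms. Wu et al. (2025) show that greedy sampling suffices for bounded rewards, and Proposition 1 follows that idea.

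For point optimisation on compact sets, Janz et al. (2020) and Whitehouse et al. (2023) obtain sub-linear regret with rough Matérn kernels, by partitioning the domain and by increasing the regulariser, respectively. Like the former, we count information cube by cube. Shahriari et al. (2016) proposed quadratic mean functions to confine Bayesian optimisation on unbounded domains.

The closest lower bound is that of Wang and Zhang (2023). For each horizon, they construct an objective on the unit cube on which GP-UCB is polynomially suboptimal. They use a deterministic schedule of widths and assume that the confidence bound holds with a constant factor to spare. Our bounds concern the data-dependent width, need no such slack, and hold for every fixed objective. We know of no earlier result linking prior tails to a critical dimension for a UCB method.

## 3 PROBLEM FORMULATION

The target is the posterior $p_{\mathbf x}\propto p\,e^{\ell}$ on $\mathbb R^d$, with known prior density $p$ and unknown log-likelihood $\ell$.

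**Regularity assumptions:** The prior is $p=e^{-V}$, where for some $a,c_0,c_1,c_2>0$,
$$c_1\|\theta\|^a-c_0\le V(\theta)\le c_2\|\theta\|^a+c_0 .\tag{1}$$
Gaussian priors have $a=2$. The kernel $k$ is isotropic, with $k(\theta,\theta)=1$ and any length-scale. It is either Matérn with smoothness $\nu>0$ or squared-exponential (SE), in which case we set $\nu=\infty$. The function $\ell$ lies in its reproducing kernel Hilbert space $\mathcal H_k$, with $\|\ell\|_k\le b$. Hence $|\ell|\le b$ and $e^{-2b}\le p_{\mathbf x}/p\le e^{2b}$.

A GP mean function $m$ with $\ell-m\in\mathcal H_k$ can be absorbed into the prior. A Gaussian prior with a negative quadratic mean is therefore still the case $a=2$.

**Likelihood estimates:** An evaluation at $\theta$ returns $z=\ell(\theta)+\epsilon$. Given the earlier evaluations and the points of its batch, $\epsilon$ is zero-mean and $\sigma_\epsilon$-sub-Gaussian. The value $\sigma_\epsilon>0$ is supplied to the algorithm. The actual noise may be zero.

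**Regret:** For approximations $\hat p_0,\hat p_1,\dots$, let
$$r_t:=\mathbb D_{\rm KL}(\hat p_t\|p_{\mathbf x}),\qquad R_T:=\sum_{t<T}r_t .$$
An algorithm has *no regret* if $R_T=o(T)$.

**Conventions:** "Eventually" means almost surely for all sufficiently large times. The constants $c,C>0$ are deterministic, may change between lines, and may depend on every fixed parameter except $\ell$. We write $X_T\asymp Y_T$ if $cY_T\le X_T\le CY_T$ eventually. The ball of radius $\rho$ about the origin is $B_\rho$. A *cube* $Q$ is a unit cube of the integer lattice, and $\rho_Q$ is its distance from the origin.

## 4 BACKGROUND

### 4.1 GAUSSIAN PROCESS MODELS

Fix a batch size $S$ and a GP noise parameter $\eta>0$. Let $\mu_t$, $\sigma_t^2$ and $\mathbf K_t$ be the predictive mean, predictive variance and kernel matrix after the evaluations at $\theta_{s,i}$, for $0\le s<t$ and $1\le i\le S$. With $\phi_\theta:=k(\cdot,\theta)$, define
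$$A_t:=I+\eta^{-1}\sum_{s<t,\,i}\phi_{\theta_{s,i}}\otimes\phi_{\theta_{s,i}},\qquad \|f\|_t^2:=\langle f,A_tf\rangle_k=\|f\|_k^2+\eta^{-1}\sum_{s<t,\,i}f(\theta_{s,i})^2 .$$
Then
$$\sigma_t(\theta)=\|A_t^{-1/2}\phi_\theta\|_k=\sup_{f\neq0}|f(\theta)|/\|f\|_t .\tag{2}$$
We measure the information collected by $G_t:=\log\det(\mathbf I+\eta^{-1}\mathbf K_t)$. It satisfies $\log(1+tS/\eta)\le G_t\le tS/\eta$.

### 4.2 THE KL-UCB ALGORITHM

At iteration $t=0,1,\dots$, KL-UCB evaluates $S$ independent draws $\theta_{t,i}$ from
$$\hat p_t\propto p\exp(\mu_t+\beta_t\sigma_t),\qquad \beta_t=\beta_t(\delta):=b+\sigma_\epsilon\sqrt{\eta^{-1}\big(G_t+2\log(1/\delta)\big)} .$$
This is Algorithm 1 of Oliveira et al. (2021), with exact sampling and the width of their Theorem 2. The parameter $\delta\in(0,1)$ is fixed. Note that $\beta_t^2/G_t\to\sigma_\epsilon^2/\eta$.

## 5 FEEDBACK BETWEEN EXPLORATION AND CONFIDENCE

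Write $\mathbb E_t$ for integration against $\hat p_t$, and put
$$e_t:=\mu_t-\ell,\qquad w_t:=e_t+\beta_t\sigma_t,\qquad L_t:=\log\int p_{\mathbf x}e^{w_t}.$$
Then
$$\hat p_t=p_{\mathbf x}e^{w_t-L_t},\qquad r_t=\mathbb E_t[w_t]-L_t .\tag{3}$$

Informally, information $G$ can reduce the variance only on a volume of order $G$. Unexplored territory therefore begins within distance $O(G^{1/d})$. Going there costs $O(G^{a/d})$ in log-prior and earns a bonus of order $\sqrt G$. If $d>2a$, the bonus wins, and each new evaluation then raises $G$ further.

The formal results use the following quantities.

| Kernel | $\alpha$ | $\kappa$ | $\Gamma_T$ | $\Lambda_T$ |
|---|---|---|---|---|
| Matérn | $d/(2\nu+d)$ | $d/\nu$ | $T^\alpha$ | $\log T$ |
| SE | $0$ | $1$ | $(\log T)^{d+1+d/a}$ | $\sqrt{\log T}$ |

## 6 THEORETICAL RESULTS

We start from the confidence ellipsoid that underlies the choice of $\beta_t$. Complete proofs of the new results are in Appendix B.

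**Theorem 1** (Abbasi-Yadkori, 2012; see also Whitehouse et al., 2023). *For each $\delta'\in(0,1)$, with probability at least $1-\delta'$, we have $\|e_t\|_t\le\beta_t(\delta')$ for all $t$.*

Since $G_t\to\infty$, we have $\beta_t(\delta')-\beta_t(\delta)\to0$ for every $\delta'$. Letting $\delta'\to0$ and using (2) shows that, eventually,
$$\|e_t\|_t\le\beta_t+1,\qquad -\sigma_t\le w_t\le3\beta_t\sigma_t,\qquad L_t\ge-1 .\tag{4}$$

The first lemma locates regions that attract the algorithm. The second limits the information it can collect in the tails.

**Lemma 1.** *(a) With $k_0:=\int k(\theta,0)\,d\theta$, we have $\int(1-\sigma_t^2)\,d\theta\le k_0G_t$.*

*(b) For a Matérn kernel, there are $c_*>0$ and $\rho_0\ge1$ such that the following holds eventually. For every $\rho\in[\rho_0,G_t^{1/d}]$, the ball $B_\rho$ contains a set $E$ of volume at least one on which*
$$\sigma_t\ge\tau\quad\text{and}\quad w_t\ge\beta_t\tau/2,\qquad\text{where }\tau:=c_*\rho^\nu G_t^{-\nu/d}.$$

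*Proof sketch.* An eigenvalue count bounds the volume on which $\sigma_t$ is small. Locality of the Sobolev norm shows that $e_t$ can cancel the bonus in only boundedly many cubes. □

**Lemma 2.** *There are $C$ and $\rho_0$, independent of $\sigma_\epsilon$, such that eventually, for all $\rho\ge\rho_0$,*
$$G_T\le C\rho^{d(1-\alpha)}\Gamma_T+C\beta_T^\kappa\sum_{Q:\ \rho\le\rho_Q\le C\beta_T^{1/a}}\rho_Q^{-a\kappa}.\tag{5}$$

*Proof sketch.* Apart from rare draws, a distant cube is evaluated only while its bonus is comparable to its log-prior cost. □

We say that KL-UCB *diverges* if, almost surely, every bounded set receives finitely many evaluations, $r_t\to\infty$, and $\inf_{t,\theta}\sigma_t(\theta)>0$.

**Theorem 2.** *Under the assumptions of Section 3, the following hold almost surely.*

*(i) Let $d<2a$ and $d\le2\nu$. Then $R_T\asymp T^{2d/(2\nu+d)}$ for Matérn kernels, and $R_T=O(\Gamma_T^2)$ for the SE kernel. If $d<2\nu$, the fraction of evaluations in any fixed Borel set converges to its posterior probability.*

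*(ii) Let $2\nu<d<2a$. Then*
$$R_T\asymp T^{1/2+g},\qquad g:=\frac{d(a-\nu)}{a(2\nu+d)-2\nu d}\in(1/2,1).$$
*Every non-empty open set receives infinitely many evaluations, but the fraction in any bounded set tends to zero.*

*(iii) Let $d>2a$. Then KL-UCB diverges, and $R_T\asymp T^{1+a/d}\Lambda_T^{\,a}$.*

*Proof sketch.* For $d<2a$, substituting $\beta_T^2\asymp G_T$ into (5) bounds $G_T$ from above, and Lemma 1(b) gives the matching lower bounds. For $d>2a$, Lemma 1(a) forces $G_T\asymp T$. A positive fraction of the points are then separated by distances of order $\Lambda_T$, and a packing argument gives the rate. □

At the critical dimension, the outcome depends on constants.

**Theorem 3.** *Let $d=2a<2\nu$, and fix all parameters except $\sigma_\epsilon$. There are $0<s_-\le s_+<\infty$ with the following properties. If $\sigma_\epsilon<s_-$, the conclusions of Theorem 2(i) hold. If $\sigma_\epsilon>s_+$, KL-UCB diverges and $R_T\asymp T^{3/2}$.*

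*For the prior $\mathcal N(0,\sigma_p^2\mathbf I)$ on $\mathbb R^4$ and the kernel $\exp(-\|\theta-\theta'\|^2/2l^2)$, the second outcome occurs whenever $\sigma_\epsilon^2/\eta>6(l/\sigma_p)^4$.*

Comparing the exponents in Theorem 2 with one gives a simple criterion.

**Corollary 1.** *For $d\neq2a$, KL-UCB has no regret if and only if $d<2\min\{a,\nu\}$.*

The tail exponent of the prior thus acts as a ceiling on the useful smoothness of the kernel.

### 6.1 CONNECTION WITH OTHER APPROACHES

**The original bound:** Our results are consistent with Theorem 2 of Oliveira et al. (2021). Indeed, Theorem 3 shows that its $O(T^{3/2})$ bound on $\mathbb R^d$ can be attained. For $d<2\min\{a,\nu\}$, on the other hand, our rates on $\mathbb R^d$ are polynomially smaller than its bound for a compact cube.

**Bounded optimism:** The failures above are caused by the growing bonus, and they disappear when it is removed.

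**Proposition 1.** *Fix $\beta\ge0$ and replace the upper confidence bound by $\mu_t+\beta\sigma_t$, clipped to $[-b,b]$. Then $\mathbb E R_T=o(T)$ for every prior and every dimension. Under (1), $\mathbb ER_T=O(T^{d/(2\nu+d)})$ for every Matérn kernel.*

### 6.2 LIMITATIONS

The results are asymptotic and assume exact sampling with fixed hyper-parameters. They do not describe short runs or chains that fail to mix. We do not show that $s_-=s_+$, and we do not classify the boundary $d=2a\ge2\nu$. For the SE kernel in Theorem 2(i), we prove only an upper bound.

## 7 EXAMPLES

The table applies the results to common models.

| Prior | Kernel | Dimension | Order of $R_T$ |
|---|---|---|---|
| Gaussian | SE | $d\le3$ | at most polylogarithmic |
| Standard normal | SE, $l=1/2$, $\eta=\sigma_\epsilon^2$ | $d=4$ | $T^{3/2}$ |
| Gaussian | SE | $d\ge5$ | $T^{1+2/d}\log T$ |
| Gaussian | Matérn 5/2 | $d=3$ | $T^{3/4}$ |
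| Gaussian | Matérn 3/2 | $d=3$ | $T$ |
| Gaussian | Matérn 1/2 | $d=2$ | $T^{5/4}$ |
| Laplace | SE | $d\ge3$ | $T^{1+1/d}\sqrt{\log T}$ |

The proof of divergence uses only the upper bound in (1). A Student-$t$ prior satisfies that bound for every $a>0$, so it makes KL-UCB diverge in every dimension, even when $\ell=0$.

## 8 CONCLUSION

A prior confines KL-UCB if its log-density falls faster than the square root of the enclosed volume grows, and fails to do so if it falls more slowly. For Gaussian priors the two balance at dimension four. Whether there is a single noise threshold at that dimension remains open.

# APPENDIX

## A FURTHER BACKGROUND

**Kernels** (Wendland, 2004): The Fourier transform of $k$ is at most $k_0$, so
$$\int f^2\,d\theta\le k_0\|f\|_k^2 .\tag{6}$$
The Matérn transform is comparable to $(1+\|\omega\|^2)^{-s}$ with $s=\nu+d/2$, so $\mathcal H_k=H^s(\mathbb R^d)$ with equivalent norms. Both kernels are positive and decrease with distance. At large distance $x$, $-\log k$ has order $x$ for Matérn kernels and $x^2$ for the SE kernel.

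**Sequential predictions:** Number the evaluations $j=1,\dots,ST$. Let $\tilde\mu_j$ and $\tilde\sigma_j^2$ be the predictions at point $j$ given all evaluations before $j$, and let $v_j:=\tilde\sigma_j^2/\eta$. For the first point of batch $t$, we have $\tilde\mu_j=\mu_t(\theta_{t,1})$. By Srinivas et al. (2010) and Zhdanov and Kalnishkan (2010), respectively,
$$G_T=\sum_j\log(1+v_j),\tag{7}$$
$$\sum_j\frac{(z_j-\tilde\mu_j)^2}{1+v_j}=\min_{f\in\mathcal H_k}\Big\{\eta\|f\|_k^2+\sum_j(z_j-f(\theta_j))^2\Big\}.\tag{8}$$

**Martingales:** We use three standard facts.

- **(M1)** For bounded non-negative adapted variables, their sum and the sum of their conditional means almost surely converge or diverge together. If they diverge, their ratio tends to one (Freedman, 1973).
- **(M2)** Suppose $f_{t,T}$ is determined by the data before batch $t$, and $|f_{t,T}|\le M_T$ with $M_T$ deterministic. By Azuma's inequality and Borel-Cantelli, for each $i$, eventually $\big|\sum_{t<T}(f_{t,T}(\theta_{t,i})-\mathbb E_tf_{t,T})\big|\le CM_T\sqrt{T\log T}$.
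- **(M3)** If adapted variables have uniformly bounded conditional second moments, the sum of the first $T$ is eventually at most $CT$.

Whether (4) holds at time $t$ is determined before batch $t$. When an application of these facts needs (4), we multiply the summands by its indicator, which changes only finitely many of them.

## B PROOFS

### B.1 AUXILIARY RESULTS

Call $\sigma_t^2(\theta_{t,i})$ the *variance of the evaluation* at $\theta_{t,i}$.

**Lemma 3.** *(a) $G_T\asymp\sum_{t<T,\,i}\sigma_t^2(\theta_{t,i})\asymp\sum_{t<T}\mathbb E_t\sigma_t^2$. The first comparison holds for all $T$ and any choice of points.*

*(b) The variances of any $n$ evaluations in one cube sum to at most $Cn^\alpha$ for Matérn kernels, and to at most $C\log^{d+1}(1+n)$ for the SE kernel.*

*(c) If each of these variances is at least $\tau^2$, their sum is at most $C\tau^{-\kappa}$, and $n\le C\tau^{-2-\kappa}$.*

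*Proof.* Since $A_t\preceq A_{t+1}\preceq(1+S/\eta)A_t$, the variance of evaluation $j$ lies between $\tilde\sigma_j^2$ and $(1+S/\eta)\tilde\sigma_j^2$. Part (a) follows from (7) and (M1).

For (b), discarding all other evaluations only increases the sequential variances. The sum is therefore at most $C\log\det(\mathbf I+\mathbf K/\eta)$, where $\mathbf K$ is the kernel matrix of the $n$ points. The SE bound is now Theorem 5 of Srinivas et al. (2010).

The Matérn bound is also known (see Ma and Scarlett, 2026, Table 1), and has a short proof. Multiplication by a smooth cutoff equal to one on the cube maps $H^s(\mathbb R^d)$ boundedly into $H^s$ of a larger torus. Hence $\mathbf K\preceq C\mathbf K'$, where $\mathbf K'$ comes from the periodic kernel with Fourier coefficients $(1+\|m\|^2)^{-s}$. Hadamard's inequality in the Fourier basis bounds the log-determinant by
$$\sum_{m\in\mathbb Z^d}\log\big(1+Cn(1+\|m\|^2)^{-s}\big)\le Cn^{d/2s}=Cn^\alpha .$$

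For both kernels, the sum is thus at most $Cn^{\kappa/(2+\kappa)}$. In (c) it is also at least $n\tau^2$, which gives both claims. □

**Lemma 4.** *(a) Eventually, $R_T\le CG_T^2$ and $R_T\le C(G_T\sqrt T+T)$.*

*(b) Let $\rho_T\to\infty$ be deterministic. If, eventually, at least $cT$ of the first $ST$ points lie outside $B_{\rho_T}$, then $R_T\ge c'T\rho_T^a$ eventually.*

*Proof.* By (3), $-L_t=\log\mathbb E_te^{-w_t}\le\mathbb E_te^{-w_t}-1$. Since $w+e^{-w}-1\le w^2$ for $w\ge-1$, (4) gives $r_t\le9\beta_t^2\mathbb E_t\sigma_t^2$. It also gives $r_t\le3\beta_t\mathbb E_t\sigma_t+1$ directly. Summing, with Lemma 3(a) and Cauchy-Schwarz, proves (a).

For (b), let $U$ be the complement of $B_{\rho_T}$. By (M2), $\sum_{t<T}\hat p_t(U)\ge cT$. By (1), $p_{\mathbf x}(U)\le e^{-c\rho_T^a}$ for large $T$. Now sum the data-processing bound
$$r_t\ge\hat p_t(U)\log(1/p_{\mathbf x}(U))-\log2.\tag{9}$$
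□

**Lemma 5.** *Fix $c>0$. Almost surely on the event that $L_t\ge c\beta_t$ for all large $t$, we have $G_T\asymp T$, the three properties defining divergence hold, and $R_T\ge c'T^{1+a/d}$ for large $T$.*

*Proof.* By (3) and (4),
$$\hat p_t(\sigma_t\le c/6)\le e^{-c\beta_t/2}\to0 .$$
Lemma 3(a) then gives $G_T\asymp T$, so $\beta_t\asymp\sqrt t$ and these probabilities are summable. By (M1), only finitely many evaluations have variance at most $(c/6)^2$. By Lemma 3(c), each cube holds at most $C$ of the others.

Thus every ball $B$ receives finitely many evaluations, and (M1) gives $\hat p_t(B)\to0$. Applying (9) to complements of arbitrarily large balls shows that $r_t\to\infty$.

The numbers of points per cube have a finite supremum, so $\|\phi_\theta\|_t$ is bounded over $t$ and $\theta$. Taking $f=\phi_\theta$ in (2) gives $\inf_{t,\theta}\sigma_t(\theta)>0$.

Finally, for small $c''$, the ball of radius $c''T^{1/d}$ holds at most half of the first $ST$ points when $T$ is large. Lemma 4(b) gives the regret bound. □

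### B.2 PROOF OF LEMMA 1

Let $(\lambda_j,f_j)$ be the non-zero eigenvalues and orthonormal eigenfunctions of $A_t-I$. Then
$$1-\sigma_t^2=\sum_j\frac{\lambda_j}{1+\lambda_j}f_j^2,\qquad \sum_j\frac{\lambda_j}{1+\lambda_j}\le\sum_j\log(1+\lambda_j)=G_t .$$
Part (a) follows from (6).

For (b), we first prove that
$$\operatorname{vol}\{\sigma_t\le\tau\}\le CG_t\tau^{d/\nu},\qquad0<\tau\le1/2.\tag{10}$$
Take $m$ distinct points $x_j$ of a translate of $h\mathbb Z^d$, with $h\le1$. Restrict the Fourier representation of their kernel matrix to $[-\pi/h,\pi/h]^d$, where the transform of $k$ is at least $ch^{2\nu+d}$. Parseval's identity shows that all eigenvalues of this matrix are at least $c_3h^{2\nu}$.

Let $P$ project onto the eigenfunctions with $\lambda_j>1$. Its rank is at most $G_t/\log2$, and $A_t^{-1}\succeq(I-P)/2$. If $m\ge3G_t$, then
$$\sum_j\sigma_t^2(x_j)\ge\tfrac12\operatorname{tr}\Big((I-P)\sum_j\phi_{x_j}\otimes\phi_{x_j}\Big)\ge\tfrac12(m-\operatorname{rank}P)\,c_3h^{2\nu}\ge\tfrac14mc_3h^{2\nu}.$$
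So at most $3G_t$ points of the grid have $\sigma_t^2\le c_3h^{2\nu}/5$. Integrating over translates bounds the volume of that set by $3G_th^d$. This proves (10) for $\tau^2\le c_3/5$. The remaining values of $\tau$ follow from (a) and Markov's inequality.

Next we control $e_t$. Let $\chi_Q$ be translates of one smooth compactly supported function, with $\chi_Q=1$ on $Q$. Then
$$\sum_Q\|\chi_Qf\|_{H^s}^2\le C\|f\|_{H^s}^2,$$
by the Leibniz rule for integer $s$ and by interpolation otherwise. Also $\sum_Q\chi_Q^2\le C$. Therefore (4) gives $\sum_Q\|\chi_Qe_t\|_t^2\le C\beta_t^2$. By (2), $|e_t|\le\sigma_t\|\chi_Qe_t\|_t$ on $Q$. It follows that $w_t\ge\beta_t\sigma_t/2$ outside at most $C$ cubes.

For small $c_*$, (10) shows that $\{\sigma_t\le\tau\}$ occupies at most half of $B_\rho$. For large $\rho_0$, removing the exceptional cubes from the rest leaves volume at least one. □

### B.3 PROOF OF LEMMA 2

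By Lemma 3(a), it suffices to bound the total variance of the evaluations. Those made before (4) takes hold contribute a finite amount, which is eventually below $\Gamma_T$.

Call an evaluation *ordinary* if $w_t\le V/2$ at its point. On that region, $\hat p_t\le e^{2b+1}e^{-V/2}$. The variable $\mathbf 1_{\rm ordinary}\,e^{V(\theta_{t,i})/8}$ therefore has conditional second moment at most $C\int e^{-V/4}<\infty$. By (M3), these variables eventually sum to at most $CT$. Hence every cube $Q$ holds at most $CTe^{-c\rho_Q^a}$ ordinary evaluations. In particular, it holds none unless $\rho_Q^a\le C\log T$. Summing Lemma 3(b) over the cubes bounds their total variance by $C\Gamma_T$.

Any other evaluation in a cube with $\rho_Q\ge\rho_0$ has
$$\sigma_t(\theta_{t,i})\ge V(\theta_{t,i})/(6\beta_T)\ge c\rho_Q^a/\beta_T,$$
by (4) and (1). This is possible only if $\rho_Q\le C\beta_T^{1/a}$. By Lemma 3(c), such evaluations in $Q$ contribute at most $C(\beta_T/\rho_Q^a)^\kappa$.

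It remains to treat the $O(\rho^d)$ cubes with $\rho_Q<\rho$. They hold at most $ST$ points in total, so Lemma 3(b) and Hölder's inequality bound their contribution by $C\rho^{d(1-\alpha)}\Gamma_T$. No constant above involves $\sigma_\epsilon$. □

### B.4 PROOF OF THEOREM 2(i)

**Upper bound:** If $d<2\min\{a,\nu\}$, then $\kappa<2$ and $d/a<2$. With $\rho=\rho_0$, the last term of (5) is $O(\beta_T^{\max\{\kappa,d/a\}}\log\beta_T)=o(G_T)$. If $d=2\nu<2a$, that term is at most $CG_T\rho^{d-2a}$, which is below $G_T/2$ for a large constant $\rho$.

In both cases $G_T\le C\Gamma_T$, and Lemma 4(a) gives $R_T\le C\Gamma_T^2$. For $d<2\nu$ this is $o(T)$, so Pinsker's inequality and (M2) give the convergence of the fractions.

**Lower bound for Matérn kernels:** Apply Lemma 1(b) with $\rho=\rho_0$. We obtain a non-increasing sequence $\tau_t\asymp G_t^{-\nu/d}$ and sets $E$ with $p_{\mathbf x}(E)\ge c$. By (4), $w_t$ is at least as large on $E$ as anywhere on $\{\sigma_t\le\tau_t/6\}$. Thus
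$$\hat p_t(\sigma_t>\tau_t/6)\ge\hat p_t(E)\ge p_{\mathbf x}(E)\,\hat p_t(\sigma_t\le\tau_t/6),$$
and so $\hat p_t(\sigma_t>\tau_t/6)\ge c$. Lemma 3(a) yields $G_T\ge cTG_T^{-2\nu/d}$. Hence $G_T\asymp T^\alpha$.

By Lemma 3(a) again, at least $T/4$ indices $t\in[T/2,T)$ have $\mathbb E_t\sigma_t^2\le CT^{\alpha-1}$. For these, $r_t\ge0$ implies
$$L_t\le\mathbb E_tw_t\le C_1T^{\alpha-1/2}.$$
Now apply Lemma 1(b) with a large constant $\rho$. On the resulting set $E$,
$$w_t\ge c\rho^\nu T^{\alpha-1/2}\ge(C_1+1)T^{\alpha-1/2},$$
and $p_{\mathbf x}(E)$ is still bounded below by a constant.

The function $\varphi(x)=xe^x-e^x+1$ is non-negative, and is at least $x^2/2$ for $x\ge0$. Therefore
$$r_t=\int p_{\mathbf x}\,\varphi(w_t-L_t)\ge cT^{2\alpha-1}.$$
Summing over these indices gives $R_T\ge cT^{2\alpha}$. □

### B.5 PROOF OF THEOREM 2(ii)

Here $a>\nu$, $\kappa=d/\nu>2$ and $a\kappa>d$. Put
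$$\xi:=\frac{d-2\nu}{2d(a-\nu)}=\frac{\kappa/2-1}{a\kappa-d},\qquad 0<d\xi<1 .$$
Substitution gives
$$\frac1g=\frac{1-d\xi(1-\alpha)}{\alpha}=1+\frac{2(1-d\xi)}\kappa,\qquad a\xi=\frac12-\frac{1-d\xi}\kappa=1-\frac1{2g}.\tag{11}$$
In particular, $1/2<g<1$.

**Upper bound:** The last term of (5) is at most $CG_T^{\kappa/2}\rho^{d-a\kappa}$. For $\rho=MG_T^\xi$ with a large constant $M$, this is at most $G_T/2$. Thus $G_T\le CG_T^{d\xi(1-\alpha)}T^\alpha$, which means $G_T\le CT^g$. Lemma 4(a) gives $R_T\le CT^{1/2+g}$.

**Lower bound:** Apply Lemma 1(b) with $\rho=\varepsilon G_t^\xi$, so that $\tau_t=c_*\varepsilon^\nu G_t^{-(1-d\xi)/\kappa}$. By (11), $\beta_t\tau_t\ge c\varepsilon^\nu G_t^{a\xi}$, whereas $\rho^a=\varepsilon^aG_t^{a\xi}$. Since $a>\nu$, a small constant $\varepsilon$ gives
$$L_t\ge\beta_t\tau_t/2+\log p_{\mathbf x}(E)\ge\beta_t\tau_t/2-C\rho^a\ge\beta_t\tau_t/3 .$$
By (3) and (4),
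$$\hat p_t(\sigma_t\le\tau_t/12)\le e^{-\beta_t\tau_t/12}\to0 .$$
As $\tau_t$ is non-increasing, Lemma 3(a) gives $G_T\ge cT\tau_T^2$. Together with (11) and the upper bound, this shows $G_T\asymp T^g$ and $\tau_T^2\asymp G_T/T$.

By (M2), all but $o(T)$ of the first $ST$ evaluations have variance at least $(\tau_T/12)^2$. By Lemma 3(c), each cube holds at most
$$C\tau_T^{-2-\kappa}\le CTG_T^{-d\xi}\le CT^{1-dg\xi}$$
of them. A fixed bounded set therefore receives $o(T)$ evaluations. For small $c$, the ball of radius $cT^{g\xi}$ receives at most half of them. Lemma 4(b) and (11) give $R_T\ge cT^{1+ag\xi}=cT^{1/2+g}$.

**Recurrence:** If some non-empty open set is evaluated finitely often, then some ball $U$ with rational centre and radius is never evaluated. Fix $U$ and work on that event.

Choose a smooth $f$ supported in $U$, equal to $1$ on a ball $U_1$ and to $-1$ on a ball $U_2$. Then $\|f\|_t=\|f\|_k=:F$ for all $t$, so (2) gives $\sigma_t\ge1/F$ on $U_1\cup U_2$.

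The vectors $\psi_\theta:=A_t^{-1/2}\phi_\theta/\sigma_t(\theta)$ have unit norm. For $\theta\in U_1$ and $\theta'\in U_2$, we have $\langle A_t^{1/2}f,\psi_\theta-\psi_{\theta'}\rangle_k\ge2$. Hence $\|\psi_\theta-\psi_{\theta'}\|_k\ge2/F$, and so $\|\psi_\theta+\psi_{\theta'}\|_k\le2\sqrt{1-F^{-2}}$. Pairing with $A_t^{1/2}e_t$ gives
$$\frac{e_t(\theta)}{\sigma_t(\theta)}+\frac{e_t(\theta')}{\sigma_t(\theta')}\ge-2(\beta_t+1)\sqrt{1-F^{-2}} .$$
Thus $e_t/\sigma_t\ge-(\beta_t+1)\sqrt{1-F^{-2}}$ throughout at least one of the two balls. On that ball, $w_t\ge c_U\beta_t$ for large $t$, with $c_U>0$. Hence $L_t\ge c_U\beta_t/2$ for large $t$. Lemma 5 then gives $G_T\asymp T$, contradicting $g<1$. Each of these countably many events therefore has probability zero. □

### B.6 PROOF OF THEOREM 2(iii)

**Divergence:** Let $B$ be the centred ball of volume $3k_0G_t$. By Lemma 1(a), the average of $\sigma_t$ over $B$ is at least $2/3$. By (4) and (6), the average of $|e_t|$ is at most $(\beta_t+1)/\sqrt{3G_t}=O(1)$. Restricting the integral defining $L_t$ to $B$ and applying Jensen's inequality gives
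$$L_t\ge\frac23\beta_t-\frac1{\operatorname{vol}B}\int_BV-O(1).\tag{12}$$
The average of $V$ is at most $CG_t^{a/d}=o(\beta_t)$. Lemma 5 therefore applies, so KL-UCB diverges and $\beta_t\asymp\sqrt t$.

**Upper bound:** Put $D_t:=t^{a/d}\Lambda_t^a$. Surround each of the first $tS$ points by a ball of radius $C\Lambda_t$, outside which its kernel value is at most $t^{-2}$. For large $C'$, these balls cover at most half of $B_{C't^{1/d}\Lambda_t}$.

By (M3), $\sum_{j\le tS}z_j^2\le Ct$ eventually. On the uncovered part, the GP predictive equations thus give $|\mu_t|\le C/t$ and $1-\sigma_t\le C/t^3$. Integrating over that part shows $L_t\ge\beta_t-CD_t$. By (3),
$$r_t+\beta_t\mathbb E_t[1-\sigma_t]\le\mathbb E_t\mu_t+CD_t .\tag{13}$$

Take $f=0$ in (8), and keep only the first point of each batch on the left. This gives $\sum_{t<T}\mu_t(\theta_{t,1})^2\le CT$, and hence $\sum_{t<T}|\mu_t(\theta_{t,1})|\le CT$. By (4), $|\mu_t|\le C\sqrt T$ for $t<T$, so (M2) yields $\sum_{t<T}\mathbb E_t\mu_t\le CT\sqrt{\log T}$. Summing (13), we obtain
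$$R_T+\sum_{t<T}\beta_t\mathbb E_t[1-\sigma_t]\le CTD_T .\tag{14}$$
This contains the upper bound.

**Lower bound:** Let $\varepsilon:=\frac12(\frac12-\frac ad)>0$. By (14) and Markov's inequality,
$$\sum_{T/2\le t<T}\hat p_t(1-\sigma_t>T^{-\varepsilon})\le CT^{1/2+\varepsilon}D_T=o(T).$$
By (M2), all but $o(T)$ of the points $\theta_{t,1}$ with $T/2\le t<T$ satisfy $1-\sigma_t(\theta_{t,1})\le T^{-\varepsilon}$.

Conditioning on a single earlier point $\theta'$ shows that $1-\sigma_t^2(\theta)\ge k(\theta,\theta')^2/(1+\eta)$. Any two of these points thus have kernel value at most $CT^{-\varepsilon/2}$, so they are at least $c\Lambda_T$ apart. By volume, for small $c'$, at most $T/4$ of them lie in $B_{c'T^{1/d}\Lambda_T}$. At least $T/5$ lie outside it, and Lemma 4(b) gives $R_T\ge cTD_T$. □

### B.7 PROOF OF THEOREM 3

Here $\kappa<2=d/a$. With $\rho=\rho_0$, the sum in (5) is $O(\beta_T^{2-\kappa})$. Hence
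$$G_T\le C\Gamma_T+C_2\beta_T^2,$$
with $C_2$ independent of $\sigma_\epsilon$. If $C_2\sigma_\epsilon^2/\eta<1$, this gives $G_T\le C\Gamma_T$. The rest of Section B.4 then applies unchanged.

In the other direction, (12) holds in every dimension. Its average of $V$ is now at most $C_3\sqrt{G_t}$, with $C_3$ independent of $\sigma_\epsilon$. If $\frac23\sigma_\epsilon/\sqrt\eta>C_3$, Lemma 5 gives divergence and $R_T\ge cT^{3/2}$. Lemma 4(a) gives the matching upper bound.

In the Gaussian example, $k_0=4\pi^2l^4$ and $\operatorname{vol}B_\rho=\pi^2\rho^4/2$. The ball in (12) thus has $\rho^4=24l^4G_t$, and the average of $V$ over it is $\rho^2/(3\sigma_p^2)+O(1)$. Therefore
$$L_t\ge\frac23\Big(\frac{\sigma_\epsilon}{\sqrt\eta}-\sqrt6\,\frac{l^2}{\sigma_p^2}\Big)\sqrt{G_t}-O(1),$$
and Lemma 5 applies under the stated condition. □

### B.8 PROOF OF PROPOSITION 1

Let $\bar w_t$ be the clipped function minus $\ell$. Then $|\bar w_t|\le\min\{2b,\,|e_t|+\beta\sigma_t\}$. As in Lemma 4,
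$$r_t\le\mathbb E_t[\bar w_t+e^{-\bar w_t}-1]\le C\,\mathbb E_t[e_t^2+\sigma_t^2].$$
Put $f=\ell$ in (8) and take expectations. The cross terms vanish, leaving
$$\mathbb E\sum_j\frac{(\tilde\mu_j-\ell(\theta_j))^2}{1+v_j}\le\eta b^2+\sigma_\epsilon^2\,\mathbb E\sum_j\frac{v_j}{1+v_j}\le\eta b^2+\sigma_\epsilon^2\,\mathbb EG_T .$$
Keeping the first point of each batch and using Lemma 3(a) gives $\mathbb ER_T\le C(1+\mathbb EG_T)$.

The sampling density is now at most $e^{2b}p$, so the expected number of points in $Q$ is at most $CTp(Q)$. Let $\alpha':=\kappa/(2+\kappa)<1$, which equals $\alpha$ for Matérn kernels. Lemma 3(a,b) and Jensen's inequality give
$$\mathbb EG_T\le C\sum_Q\min\big\{Tp(Q),\,(Tp(Q))^{\alpha'}\big\}.$$
This is $o(T)$ by dominated convergence. Under (1), $\sum_Qp(Q)^{\alpha'}$ is finite, so it is $O(T^{\alpha'})$. □
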